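# The Sample Complexity of Learning Bisimulation and All-Policy Return Abstraction from a Realizable Encoder Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Return-based abstractions were proposed as a representation target that should be easier to learn than bisimulation. We study when this is so. A learner is given a finite class $\Phi$ of $N$-valued encoders, one of which is an exact bisimulation. It samples transitions starting from a distribution with bounded concentrability, and it cannot reset to a visited state. Errors are averaged over the starting distribution.

Consider binary actions and rewards, with the discount and the concentrability constant fixed. We prove that learning a bisimulation up to a small total-variation error $\epsilon$ takes $\Theta(\epsilon^{-(N+1)}\log|\Phi|)$ transitions for each fixed $N\ge2$. Uniformly in $N$ and $\epsilon$, it takes $\binom{N+1/\epsilon}{N}^{\Theta(1)}\log|\Phi|$ transitions. The same two laws hold if the encoder need only preserve the return distributions, or just the Q functions, of all policies defined over it. The lower bounds hold with two candidates, and for outputs outside $\Phi$ with any number of values fixed in advance. By contrast, when the starting distribution is stationary for the uniform policy, $O((N^3+\log|\Phi|)/\epsilon^2)$ transitions suffice to preserve the return distributions of that one policy in Wasserstein distance.

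## 1 Introduction

Many reinforcement learning (RL) algorithms train an encoder to predict the reward and its own next value (Gelada et al., 2019; Zhang et al., 2021; Freed et al., 2026). An encoder that does this perfectly is a bisimulation. It can be frozen and reused, because every policy defined over it can be evaluated without looking at the underlying state.

Liu et al. (2021) proposed a coarser target, $Z^\pi$-irrelevance, which preserves only the return distributions of a policy $\pi$. They observed that a bisimulation has this property for every policy defined over its abstract states. They also suggested, in their Appendix A.1, that a $Z^\pi$-irrelevance for one policy should be easier to learn than a bisimulation. Their reason was that it has fewer classes. Counting classes does not settle the question, since a bisimulation may itself be small and may belong to a short list of candidates.

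In this paper, we determine the sample complexity in exactly that favorable case. The cost does not grow with the number of states, but it is not polynomial in $N$ and $1/\epsilon$. For fixed $N$, the optimal error after $n$ transitions is of order
$$(\log|\Phi|/n)^{1/(N+1)}.$$
At accuracy of order $1/N$, the cost is exponential in $N$. Moreover, replacing transitions by returns does not help if the encoder must serve all of its own policies. In this setting, return-based abstraction owes its advantage to fixing the policy.

Our contributions are as follows. All of them assume that $\Phi$ contains a bisimulation and that the starting distribution has bounded concentrability.

- We give an algorithm that learns an approximate bisimulation from single transitions, for any finite action and reward sets. It needs no completeness or block structure.
- We prove lower bounds that match its exponent for every fixed $N$, and match the logarithm of its cost per bit of $\Phi$ up to constants for all $N$ and small $\epsilon$. They apply to the weaker goal of representing the Q functions of all abstract policies.
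- We show that the same data yield a return abstraction for the uniform policy at rate $n^{-1/2}$ when the starting distribution is stationary, as it is in our hard instances. This gives an exponential form of the separation suggested by Liu et al.

## 2 Related Work

### 2.1 Auxiliary task

Liu et al. (2021) learn $Z^\pi$-irrelevance by predicting whether two returns fall in the same bin. For transition-based objectives, polynomial guarantees are known in block MDPs (Du et al., 2019; Misra et al., 2020). There the whole next observation depends on the current one only through its latent state. Bisimulation does not impose this condition. Amortila et al. (2024) analyze self-predictive learning under function approximation conditions stronger than encoder realizability. Calo et al. (2026) fit compressed chains by minimizing a bisimulation metric, which is a weaker criterion than the total-variation error studied here.

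### 2.2 Abstraction

Bisimulation and its coarser relatives are treated by Givan et al. (2003) and Li et al. (2006), and bisimulation metrics by Ferns et al. (2004). Maillard et al. (2011) compete with the best Markov representation in a list without identifying it.

The closest algorithmic work is that of Xie and Jiang (2021). They select a value function under realizability by testing pairs of candidates on a common partition. Our selection step adapts their idea to encoders. Selection alone does not produce a bisimulation, and our rates are determined by a subsequent merging step.

The closest lower bounds concern finding or evaluating a policy. They rest on hard exploration among many candidates (Modi et al., 2020; Li, 2026) or on distribution shift (Foster et al., 2022; Jia et al., 2024). Our instances have neither feature, since two candidates suffice and actions do not affect transitions. From this literature we borrow the device of hiding random labels in a large state space, which exploits the double-sampling obstacle (Baird, 1995). Our Lemma B.4 is related in spirit to the links between abstraction, all-policy realizability and Bellman completeness in Chen and Jiang (2019) and Weisz et al. (2023). We know of no earlier characterization of the minimax rate for the problem below.

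## 3 Preliminary

We consider a finite MDP with state space $\mathcal S$, $A$ actions, starting distribution $\mu$ and discount $\gamma\in(0,1)$. Rewards lie in a known subset of $[0,1]$ of size $J$. The law of the discounted return from $(s,a)$ under $\pi$ is $Z^\pi(s,a)$, and its mean is $Q^\pi(s,a)$. We do not bin returns. Let $d$ be the law of $(s,a)$ when $s\sim\mu$ and $a$ is uniform. We write $\mathrm{TV}$ for total variation and $W_1$ for the Wasserstein distance.

An *encoder* is a map $\psi:\mathcal S\to[L]$. Let $P_\psi(s,a)$ be the law of $(r,\psi(s'))$ given $(s,a)$. A *model* $M$ assigns a law of reward and next label to each label and action. The encoder is a *bisimulation* if $P_\psi(s,a)=M(\psi(s),a)$ for some model. Let $\Pi_\psi$ be the set of stationary randomized policies that depend on $s$ only through $\psi(s)$. Define
$$
\begin{aligned}
\mathrm{err}_B(\psi)&=\inf_M\ \mathbb E_d\,\mathrm{TV}\big(P_\psi(s,a),M(\psi(s),a)\big),\\
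\mathrm{err}_Z^\pi(\psi)&=\inf_\nu\ \mathbb E_d\,W_1\big(Z^\pi(s,a),\nu(\psi(s),a)\big),\qquad
\mathrm{err}_Z(\psi)=\sup_{\pi\in\Pi_\psi}\mathrm{err}_Z^\pi(\psi),\\
\mathrm{err}_Q(\psi)&=\sup_{\pi\in\Pi_\psi}\inf_h\ \mathbb E_d\,\big|Q^\pi(s,a)-h(\psi(s),a)\big|.
\end{aligned}
$$

**Assumption 1 (realizability).** The learner knows a finite class $\Phi$ of maps $\mathcal S\to[N]$, with $N\ge2$, that contains a bisimulation $\phi^*$. We denote its model by $M^*$.

**Assumption 2 (concentrability).** If $s_0\sim\mu$, then under every history-dependent policy and at every time, the law of $s_t$ is at most $\kappa\mu$. The constant $\kappa\ge1$ is known.

The learner interacts for $n$ rounds. In each round it either continues from the current state or draws a fresh state from $\mu$. It then picks an action and observes $(r,s')$. Our algorithm uses only independent transitions from $d$, while our lower bound allows all of these choices to be adaptive.

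For real $x>0$ we write $\binom{N+x}{N}=\prod_{j=1}^N(1+x/j)$.

## 4 Methodology

We first compare the three errors. We then present the algorithm and its guarantees, for one policy and for bisimulation. Finally, we state the lower bound and the resulting characterization.

### 4.1 All-policy $Z^\pi$-irrelevance

The following simulation bound is a quantitative version of Proposition A.1 of Liu et al. (2021).

**Proposition 4.1.** *Under Assumption 2, every encoder satisfies*
$$\mathrm{err}_Q(\psi)\le\mathrm{err}_Z(\psi)\le\frac{\kappa A}{(1-\gamma)^2}\,\mathrm{err}_B(\psi).$$

The proof is in Appendix A. It therefore suffices to prove upper bounds for $\mathrm{err}_B$ and lower bounds for $\mathrm{err}_Q$.

### 4.2 Learning by selecting and merging

Let $H(p,q)=\|\sqrt p-\sqrt q\|_2$. For $\phi,\phi'\in\Phi$, let $\mathbb P_{\phi\phi'}$ be the law of $(\phi(s),\phi'(s),a,r,\phi(s'))$ under $d$. Let $w_{\phi\phi'}$ be the law of its first two coordinates. Hats denote empirical laws. Put
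$$(w\otimes M)(i,j,a,r,i')=\frac{w(i,j)M(r,i'\mid i,a)}{A},\qquad
\Lambda=N^3AJ+\ln\frac{|\Phi|^2}{\delta},\qquad \eta=\sqrt{\frac{2\Lambda}{n}}.$$

> **Algorithm 1: Select and merge**
>
> 1. Draw $n$ independent transitions from $d$.
> 2. Call $\phi\in\Phi$ *consistent* if some model $M_\phi$ satisfies $H(\hat{\mathbb P}_{\phi\phi'},\hat w_{\phi\phi'}\otimes M_\phi)\le2\eta$ for every $\phi'\in\Phi$.
> 3. Select a consistent $\hat\phi$, with model $\hat M$. (If there is none, return any encoder.)
> 4. Merge the labels of $\hat\phi$ by a map $g$, using the overlap rule (Appendix B.2) or the metric rule (Appendix B.3).
> 5. Return $\psi=g\circ\hat\phi$.

For one policy, no merging is needed.

**Proposition 4.2.** *Suppose Assumption 1 holds and $\mu$ is stationary for the uniform policy $\pi_0$. With probability at least $1-\delta$,*
$$\mathrm{err}_Z^{\pi_0}(\hat\phi)\le\frac{4}{(1-\gamma)^2}\sqrt{\frac{2\Lambda}{n}}.$$

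The selected encoder may still draw distinctions that $\phi^*$ does not draw. These barely affect the returns of $\pi_0$. However, the encoder may be unable to predict them, and a policy defined over $\hat\phi$ can act on them. Merging two labels removes such a distinction, but it can force their successors to be merged as well. The two merging rules find a place to stop this cascade.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1)$. Suppose that*
$$n\ \ge\ 2\Lambda\cdot\min\left\{\Big(\frac{40\kappa N^3}{\epsilon}\Big)^{N+1},\ \ \Big(\frac{800\kappa N}{\epsilon}\binom{N+48\kappa/\epsilon}{N}\Big)^{2}\right\}.$$
*Use the overlap rule if the first term is smaller, and the metric rule otherwise. With probability at least $1-\delta$, Algorithm 1 returns an encoder with at most $N$ values and $\mathrm{err}_B(\psi)\le\epsilon$.*

Proposition 4.2 and Theorem 4.1 are proved in Appendices B.1–B.3.

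### 4.3 The lower bound

**Theorem 4.2.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $\gamma\in(0,1)$, $0<\epsilon\le c_1\gamma$ and $m=\lfloor c_1\gamma/\epsilon\rfloor$. Let $N\ge2$ and $B,L\ge1$ be integers, and suppose that*
$$n\ \le\ B\cdot\max\left\{\Big(\frac mN\Big)^{N+1},\ \binom{N+m}{N}^{1/4}\right\}.$$
*Then there are a finite state space, a known distribution $\mu$, a class $\Phi$ of $2^B$ encoders into $[N]$, and a family of MDPs such that:*

1. *Every member has two actions, binary rewards and a bisimulation in $\Phi$. Its transitions do not depend on the action and leave $\mu$ invariant, so $\kappa=1$.*
2. *Every $n$-round learner that outputs an encoder with at most $L$ values has $\mathrm{err}_Q>\epsilon$ with probability greater than $1/3$ on some member.*

The state space is allowed to depend on $n$ and $L$. This is necessary, since the identity map is always a bisimulation.

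The proof is in Appendices B.4–B.6. To see where the exponent comes from, consider a latent chain that advances from $i$ to $i+1$ with probability about $\epsilon$ and otherwise restarts. Only state $N$ has a different mean reward, by about $\epsilon$. An accurate encoder must separate $N-1$ from $N$. To predict itself, it must then separate $N-2$ from $N-1$, and so on down to $1$ and $2$.

Now let two candidates disagree about the labels $1$ and $2$ on a set of mass about $\epsilon$. An accurate encoder must side with the correct candidate. But the disagreement reaches the reward only after $N-2$ advances. The information per transition is thus of order $\epsilon\cdot\epsilon^{N-2}\cdot\epsilon^2=\epsilon^{N+1}$.

To combine the two theorems, fix $\gamma$ and $\kappa$, and take binary actions and rewards. Let $n^*(N,\epsilon,B)$ be the least number of rounds that suffices, for every state space and every class with $|\Phi|\le2^B$, to output an $N$-valued encoder of error at most $\epsilon$ with probability at least $2/3$ under Assumptions 1 and 2.

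**Corollary 4.2.1.** *For each of $\mathrm{err}_B$, $\mathrm{err}_Z$ and $\mathrm{err}_Q$, and all $N\ge2$, $B\ge1$ and $\epsilon\le c_1\gamma$,*
$$n^*=\Theta_{N,\gamma,\kappa}\big(B\,\epsilon^{-(N+1)}\big)\qquad\text{and}\qquad
\ln\frac{n^*}{B}=\Theta_{\gamma,\kappa}\Big(\ln\binom{N+1/\epsilon}{N}\Big).$$

In particular, $n^*/B=e^{\Theta(N)}$ at $\epsilon=1/N$ for large $N$, and $n^*/B=N^{\Theta(1/\epsilon)}$ when $N\ge\epsilon^{-2}$. The hard instances satisfy the hypotheses of Proposition 4.2. On those same instances, $O_\gamma((N^3+B)/\epsilon^2)$ transitions suffice for the uniform policy alone.

## 5 Conclusion

Under realizability and concentrability, a bisimulation can be learned at a cost independent of the number of states, but the optimal exponent of $1/\epsilon$ is $N+1$. In the worst case, preserving returns for all abstract policies has the same exponent. For the uniform policy with stationary data, exponent $2$ suffices.

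These results concern the representation and do not say that control is hard: in our instances one action is always optimal. The lower bound also does not cover simulators that can resample a visited state. Our algorithm enumerates pairs of encoders, and we leave open whether an optimization oracle can replace this enumeration.

## Appendix A: Comparison with Bisimulation

*Proof of Proposition 4.1.* The first inequality holds because $W_1$ bounds the difference of means.

For the second, fix a model $M$ and a policy $\pi\in\Pi_\psi$. Let $e(s,a)=\mathrm{TV}(P_\psi(s,a),M(\psi(s),a))$. Couple the MDP and the model maximally at each step, with the same actions, until their rewards or next labels first differ. This happens at time $t$ with probability at most $\mathbb E\,e(s_t,a_t)$. The returns then differ by at most $\gamma^t/(1-\gamma)$. Writing $Z_M^\pi$ for the return law in the model, we obtain
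$$W_1\big(Z^\pi(s,a),Z_M^\pi(\psi(s),a)\big)\le\frac1{1-\gamma}\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[e(s_t,a_t)\mid s_0=s,a_0=a].\tag{1}$$
If $(s_0,a_0)\sim d$, the law of $(s_t,a_t)$ is at most $\kappa A\,d$. Averaging (1) proves the claim. ∎

## Appendix B: Proof

### B.1 Selection, and proof of Proposition 4.2

We use $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$. We also use the following bound of Agrawal (2020): the empirical law $\hat p$ of $n$ samples from a law $p$ on $k$ points satisfies
$$\mathbb E\,e^{t\,\mathrm{KL}(\hat p\|p)}\le(1-t/n)^{-(k-1)}\qquad(0\le t<n).$$

Below, $\mathbb E_a$ averages over a uniform action. When $w_{\phi\phi'}(i,j)>0$, define
$$\Delta_{\phi\phi'}(i,j)=\mathbb E_a\mathrm{TV}\big(\mathbb P_{\phi\phi'}(\cdot\mid i,j,a),M_\phi(i,a)\big).$$

**Lemma B.1.** *With probability at least $1-\delta$, the following hold: $H(\hat w_{\phi\phi'},w_{\phi\phi'})\le\eta$ for all pairs; $\phi^*$ is consistent; and for every consistent $\phi$ and every $\phi'$,*
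$$\sum_{i,j}w_{\phi\phi'}(i,j)\,\Delta_{\phi\phi'}(i,j)^2\le16\eta^2.\tag{2}$$

*Proof.* Take $t=n/2$ and $k=N^3AJ$. Markov's inequality and a union bound give $H(\hat{\mathbb P}_{\phi\phi'},\mathbb P_{\phi\phi'})\le\eta$ for all pairs. The same bound then holds for marginals.

Note that $H(w\otimes M,w'\otimes M)=H(w,w')$. Since $\mathbb P_{\phi^*\phi'}=w_{\phi^*\phi'}\otimes M^*$, the triangle inequality shows that $\phi^*$ is consistent. For any consistent $\phi$, it gives $H(\mathbb P_{\phi\phi'},w_{\phi\phi'}\otimes M_\phi)\le4\eta$.

These last two laws have the same marginal on $(i,j,a)$. Their squared distance is therefore the average squared distance of the conditionals. Now $\mathrm{TV}\le H$ and Jensen's inequality give (2). ∎

Until the end of Appendix B.3, we work on this event.

*Proof of Proposition 4.2.* Form an auxiliary MDP on the pairs $(i,j)$ with $w_{\hat\phi\phi^*}(i,j)>0$. Its kernel is the conditional law, under $d$, of $(r,\hat\phi(s'),\phi^*(s'))$ given $(\hat\phi(s),\phi^*(s),a)$. Stationarity of $\mu$ makes $w_{\hat\phi\phi^*}$ stationary under $\pi_0$.

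The second coordinate is a bisimulation with model $M^*$. Hence the return law from $(i,j,a)$ equals $Z^{\pi_0}(s,a)$ whenever $\phi^*(s)=j$. The first coordinate is an encoder whose average error against $\hat M$ is at most $4\eta$, by (2). Apply (1) in the auxiliary MDP and average. By stationarity, each expectation in the sum is at most $4\eta$. ∎

For a map $g$ on labels, let $gM(i,a)$ be the law of $(r,g(i'))$ when $(r,i')\sim M(i,a)$.

**Lemma B.2.** *Let $\psi=g\circ\hat\phi$. If $\mu(\psi\ne h\circ\phi^*)\le\theta$ for some map $h$, then*
$$\mathbb E_d\,\mathrm{TV}\big(P_\psi(s,a),\,g\hat M(\hat\phi(s),a)\big)\le2\kappa\theta+4\eta.$$

*Proof.* By Assumption 2, $\Pr[\psi(s')\ne h(\phi^*(s'))]\le\kappa\theta$. We pass between the two laws in four steps.

1. In the law conditioned on $(s,a)$, replace $\psi(s')$ by $h(\phi^*(s'))$. This costs at most $\kappa\theta$ on average.
2. Condition on $(\hat\phi(s),\phi^*(s),a)$ instead of $(s,a)$. This changes nothing, because $\phi^*$ is a bisimulation.
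3. Replace $h(\phi^*(s'))$ by $\psi(s')$. This again costs at most $\kappa\theta$.
4. Replace the resulting law by $g\hat M(\hat\phi(s),a)$. By (2), this costs at most $4\eta$. ∎

### B.2 Proof of Theorem 4.1: the overlap rule

Let $\alpha=\epsilon/(40\kappa N^3)$. The first bound on $n$ gives $\eta^2\le\alpha^{N+1}$.

**The rule.** For $k=0,\dots,N$, link $i$ and $i'$ at level $k$ if some consistent $\phi$ and some $j$ satisfy
$$\hat w_{\hat\phi\phi}(i,j)\ge\alpha^k\quad\text{and}\quad\hat w_{\hat\phi\phi}(i',j)\ge\alpha^k.$$
The connected components form $N+1$ nested partitions of $[N]$. Hence the partitions at levels $k$ and $k+1$ coincide for some $k\le N-1$. Let $g$ map each label to its component in this partition.

**Analysis.** Each weight satisfies $|\sqrt{\hat w}-\sqrt w|\le\eta$, and each threshold $\tau\in\{1,\alpha,\dots,\alpha^N\}$ is at least $4\eta^2$. Thus $\hat w\ge\tau$ implies $w\ge\tau/4$, and $\hat w<\tau$ implies $w\le3\tau$.

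Fix a consistent $\phi$. For each $j$, all labels $i$ with $\hat w_{\hat\phi\phi}(i,j)\ge\alpha^{k+1}$ lie in one component. Call it $h_\phi(j)$, choosing arbitrarily if there is no such $i$. Then
$$\mu(\psi\ne h_\phi\circ\phi)\le3N^2\alpha^{k+1}.\tag{3}$$

Now suppose $\hat w_{\hat\phi\phi}(i,j)\ge\alpha^k$, so that the true weight is at least $\alpha^k/4$. By (3) and Assumption 2,
$$\Pr[\psi(s')\ne h_\phi(\phi(s'))\mid\hat\phi(s)=i,\ \phi(s)=j]\le12\kappa N^2\alpha.$$
By (2), both $\Delta_{\hat\phi\phi}(i,j)$ and $\Delta_{\phi\hat\phi}(j,i)$ are at most $8\eta\alpha^{-k/2}\le8\alpha$. Therefore
$$\mathbb E_a\mathrm{TV}\big(g\hat M(i,a),\,h_\phi M_\phi(j,a)\big)\le(12\kappa N^2+16)\alpha\le16\kappa N^2\alpha.$$

Two labels in one component are joined by fewer than $N$ links, and each link uses this inequality twice. Their laws $g\hat M(\cdot,a)$ thus differ by at most $32\kappa N^3\alpha$ on average over $a$. Give each component the law of one representative. Lemma B.2, with (3) for $\phi=\phi^*$, yields
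$$\mathrm{err}_B(\psi)\le32\kappa N^3\alpha+6\kappa N^2\alpha+4\eta\le\epsilon.\qquad∎$$

### B.3 Proof of Theorem 4.1: the metric rule

We use a variant of the bisimulation metric of Ferns et al. (2004). Let $M$ be the disjoint union of the models $\hat M$ and $M^*$. For a pseudometric $\rho\le1$ on its $2N$ labels, define the cost
$$c_\rho\big((r,u),(r',v)\big)=\tfrac12\mathbb I[r\ne r']+\frac{\rho(u,v)}{2\kappa},$$
and let $W_{c_\rho}$ be the corresponding optimal transport cost. The map $\rho\mapsto\mathbb E_aW_{c_\rho}(M(\cdot,a),M(\cdot,a))$ is a sup-norm contraction on pseudometrics bounded by $1$. Let $\rho$ be its fixed point. Its restriction to the labels of $\hat M$ depends only on $\hat M$.

Condition on $\hat\phi(s)=i$, $\phi^*(s)=j$ and $a$. The pairs $(r,\hat\phi(s'))$ and $(r,\phi^*(s'))$ form a coupling of $\mathbb P_{\hat\phi\phi^*}(\cdot\mid i,j,a)$ and $M^*(j,a)$. Since $c_\rho\le1$,
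$$\rho(i,j)\le\Delta_{\hat\phi\phi^*}(i,j)+\frac1{2\kappa}\mathbb E\big[\rho(\hat\phi(s'),\phi^*(s'))\mid i,j\big].$$
Averaging, and using (2) and Assumption 2, gives
$$\mathbb E_\mu\,\rho(\hat\phi(s),\phi^*(s))\le8\eta.\tag{4}$$

The next lemma rounds $\rho$ to a partition. Its second step uses the standard device of a random radius, as in Calinescu et al. (2001).

**Lemma B.3.** *Let $v$ be a distribution on the labels of $\hat M$, let $\alpha>0$, and put $K=\binom{N+1/\alpha}{N}$. There are a map $g$ and a model $M'$ such that*
$$\sum_iv(i)\,\mathbb E_a\mathrm{TV}\big(g\hat M(i,a),M'(g(i),a)\big)\le24\kappa\alpha,\tag{5}$$
*and $g(i)\ne g(i')$ implies $\rho(i,i')\ge1/(12NK)$.*

*Proof.* **Step 1: choosing a scale.** Start with singleton clusters, each its own center. At step $k=1,\dots,N-1$, merge the two clusters with the closest centers, and keep the center of the heavier one. Let $t_k$ be the distance between those centers, and let $v_k$ be the mass of the lighter cluster. The $t_k$ are nondecreasing.

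For $t>0$, let $C_t$ be the set of centers left after all steps with $t_k\le t$. These centers are more than $t$ apart. By the triangle inequality,
$$\sum_iv(i)\rho(i,C_t)\le\sum_{k:\,t_k\le t}v_kt_k=:t\,f(t).$$

The $j$-th largest $v_k$ is at most $1/(j+1)$. Indeed, by induction on the merges, a cluster whose formation used $j\ge1$ steps with $v_k\ge x$ has mass at least $(j+1)x$.

Consider $\ln\max\{1,f(t)/\alpha\}$ as a function of $\ln t$. It starts at zero and is nonnegative. Step $k$ makes it jump by at most $\ln(1+v_k/\alpha)$. Between jumps, it decreases at unit speed whenever $f(t)>\alpha$. The set $\{\ln t:f(t)>\alpha\}$ therefore has length at most
$$\sum_k\ln(1+v_k/\alpha)\le\sum_{j=2}^N\ln\Big(1+\frac1{j\alpha}\Big)<\ln K.$$
So we may fix $t\in[1/K,1]$ with $f(t)\le\alpha$.

**Step 2: choosing a radius.** Draw $\varrho$ uniformly from $[t/6,t/3]$. Let $g(i)$ be the center in $C_t$ within distance $\varrho$ of $i$, which is unique if it exists. Otherwise put $g(i)=\bot$. Then
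$$\Pr[g(i)\ne g(i')]\le6\rho(i,i')/t.\tag{6}$$
This is trivial if $\rho(i,i')\ge t/6$. Otherwise the two labels cannot lie in different balls, so separating them requires $\varrho$ to fall between $\rho(i,C_t)$ and $\rho(i',C_t)$.

Put $M'(c,a)=g\hat M(c,a)$ for each center $c$, and define $M'(\bot,a)$ arbitrarily. Suppose $\rho(i,C_t)\le t/6$. Then $g(i)$ is the nearest center $c$ for every $\varrho$. Apply (6) inside the optimal couplings that define $\rho(i,c)$. This bounds the expected error at $i$ by $12\kappa\rho(i,C_t)/t$. If $\rho(i,C_t)>t/6$, the same bound is trivial. The left side of (5) thus has expectation at most $12\kappa\alpha$.

With probability at least $1/2$, the radius is at distance at least $t/(24N)$ from all $N$ numbers $\rho(i,C_t)$. Some such radius satisfies (5). For that radius, different classes are at least $t/(12N)$ apart. ∎

**The rule and its analysis.** Apply Lemma B.3 with $\alpha=\epsilon/(48\kappa)$, taking $v$ to be the empirical law of $\hat\phi(s)$.

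For a label $j$ of $M^*$, let $h(j)$ be the class of a nearest label of $\hat M$. If $g(i)\ne h(j)$, then $\rho(i,j)\ge1/(24NK)$. By (4), $\mu(\psi\ne h\circ\phi^*)\le192NK\eta$. Replacing $v$ by the true law in (5) costs at most $\eta$. Lemma B.2 now gives
$$\mathrm{err}_B(\psi)\le\epsilon/2+\eta+384\kappa NK\eta+4\eta\le\epsilon/2+400\kappa NK\eta.$$
The second bound on $n$ makes this at most $\epsilon$. ∎

### B.4 A reduction for Theorem 4.2

We first describe a general family of instances and show that an accurate encoder reveals which candidate is correct. Appendices B.5 and B.6 then supply two latent chains.

**Gadgets.** A *gadget* consists of a set $\mathcal Z$ with $|\mathcal Z|\le N$, a function $\chi:\mathcal Z\to[-1,1]$, a number $p\in(0,1/2]$, and a random update $z\mapsto F(z,\omega,\beta)$. Here $\beta$ is a fair sign independent of the noise $\omega$. Let $M$ be the transition kernel of this update.

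The set of *cells* is
$$\mathcal C=\mathcal Z\cup\{(z,y,b):z,y\in\mathcal Z,\ z\ne y,\ b\in[B]\},$$
with the convention $(z,z,b)=z$. Cells of the second kind are called *split*. Define a kernel $\bar T$ on cells as follows.

- From $(z,y,b)$ with $z\ne y$, move to $(F(z,\omega,\beta),F(y,\omega,\beta),b)$.
- From $z$, with probability $p/4$ move to $(F(z,\omega,\beta),F(z,\omega,-\beta),b)$, with $b$ uniform. Otherwise move to $F(z,\omega,\beta)$.

Given distributions $(q_z)_{z\in\mathcal Z}$ on $[L]$ and a function $f:[L]\to[-1,1]$, put
$$\bar f(z)=\mathbb E_{l\sim q_z}f(l),\qquad f_\pm=\mathbb E_{z,\omega}\,\bar f(F(z,\omega,\pm1)),$$
where $z$ is uniform. Call $u:\mathcal Z\to\mathbb R$ *$\zeta$-predictable* if $\mathbb E_z\mathbb E_{l\sim q_z}|u(z)-h(l)|\le\zeta$ for some $h$.

The gadget has *parameters* $(I,\zeta_0,\Gamma)$ if $\bar T$ has a stationary law $\nu$ and the following hold.

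- **(G1)** $\nu(z)\ge1/(4|\mathcal Z|)$ for every $z\in\mathcal Z$.
- **(G2)** $\sum_{z\ne y,\,b}\nu(z,y,b)(\chi(z)-\chi(y))^2\le I$.
- **(G3)** For every family $(q_z)$, if $\chi$ and all the functions $M\bar f$ are $\zeta_0$-predictable, then some $f$ has $f_+-f_-\ge\Gamma$.

**The MDPs.** For $\theta\in\{\pm1\}^B$, put $\phi_\theta(z)=z$. On a split cell $(z,y,b)$, let $\phi_\theta$ equal $z$ if $\theta_b=1$, and $y$ otherwise.

A *hidden label* $\xi$ equals $0$ with probability $1/2$, and equals each $(b,\tau)\in[B]\times\{\pm1\}$ with probability $1/(4B)$. Define a kernel $T_{\theta,\xi}$ that agrees with $\bar T$ on split cells. From $z\in\mathcal Z$, it draws $(\omega,\beta)$. If $\xi=(b,\beta)$ for some $b$, then with probability $p$ it moves to
$$\big(F(z,\omega,\theta_b\beta),\ F(z,\omega,-\theta_b\beta),\ b\big).$$
In all other cases it moves to $F(z,\omega,\beta)$. Two properties follow directly.

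- For every $\xi$ and every cell $c$, the next value of $\phi_\theta$ is $F(\phi_\theta(c),\omega,\beta)$.
- $\mathbb E_\xi T_{\theta,\xi}=\bar T$ for every $\theta$.

Let $\mathcal S=\mathcal C\times[G]\times\mathbb Z_{4B}$ and $\mu=\nu\times\text{uniform}$. Fix a map from $\mathbb Z_{4B}$ to hidden labels that sends the uniform law to the law of $\xi$. For $\sigma\in\mathbb Z_{4B}^G$, the hidden label of the state $(c,i,j)$ is the image of $j+\sigma_i$.

Let $P_0$ move the cell by $T_{\theta,\xi}$ and redraw $(i,j)$ uniformly. It leaves $\mu$ invariant. The MDP indexed by $(\theta,\sigma)$ has actions $a\in\{\pm1\}$ and
$$P(\cdot\mid s,a)=\tfrac34\mu+\tfrac14P_0(\cdot\mid s),\qquad
r\sim\mathrm{Bernoulli}\Big(\frac12+\frac{\chi(\phi_\theta(s))+a}{8}\Big),$$
with $r$ and $s'$ conditionally independent. Here $\phi_\theta$ acts on a state through its cell. By the first property above, $\phi_\theta$ is a bisimulation. With $\Phi=\{\phi_\theta\}$, part 1 of Theorem 4.2 holds.

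For $u:\mathcal S\to\mathbb R$, define the seminorm $\|u\|_\psi=\min_h\mathbb E_\mu|u-h\circ\psi|$. By clipping, a minimizer can be chosen with $\|h\|_\infty\le\|u\|_\infty$.

**Lemma B.4.** *In these MDPs, $\mathrm{err}_Q(\psi)\le\epsilon$ implies*
$$\|\chi\circ\phi_\theta\|_\psi\le72\epsilon/\gamma\quad\text{and}\quad\|P_0(f\circ\psi)\|_\psi\le72\epsilon/\gamma\quad\text{for all }f:[L]\to[-1,1].$$

*Proof.* Abbreviate $\chi\circ\phi_\theta$ to $\chi$ and $f\circ\psi$ to $f$. Let $\lambda=\gamma/4$ and $U=\sum_{k\ge1}(\lambda P_0)^k$. The operator $U$ has norm at most $1/3$ on both $L^1(\mu)$ and $L^\infty$.

Modulo constant functions, $P$ acts as $P_0/4$. Hence the policy with mean action $f$ has Q function $\frac18(\mathrm{Id}+U)(\chi+f)$, up to a function of $(\psi(s),a)$. Using the policies $0$, $f$ and $-f$, we get
$$\|(\mathrm{Id}+U)\chi\|_\psi\le8\epsilon,\qquad\|Uf\|_\psi\le8\epsilon.$$

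Approximating any $u$ by a clipped minimizer gives $\|Uu\|_\psi\le\frac13\|u\|_\psi+8\epsilon\|u\|_\infty$. By induction, $\|U^kf\|_\psi\le8\epsilon k\,3^{1-k}$. Since $\lambda P_0=\sum_{k\ge1}(-1)^{k-1}U^k$, we obtain $\|\lambda P_0f\|_\psi\le18\epsilon$. This is the second claim.

For the first claim, write $\chi=u-\lambda P_0u$ with $u=(\mathrm{Id}+U)\chi$, so that $\|u\|_\infty\le4/3$. The same approximation argument gives
$$\|\chi\|_\psi\le8\epsilon+8\lambda\epsilon+\tfrac43\cdot18\epsilon\le34\epsilon.\qquad∎$$

**Lemma B.5.** *Let $c_0=10^{-6}$. Suppose a gadget has parameters $(I,\zeta_0,\Gamma)$, and that $n\le B/I$ and $\epsilon\le c_0\gamma\min\{\zeta_0,p\Gamma\}$. Then part 2 of Theorem 4.2 holds for all large $G$.*

*Proof.* Draw $\theta$ and $\sigma$ uniformly. All $o(1)$ terms refer to $G\to\infty$ and are uniform over learners.

**Step 1: the data say little about $\theta$.** At most $2n$ states are drawn. Their coordinates in $[G]$ are distinct except with probability at most $2n^2/G$. Until a repetition occurs, each transition uses a hidden label independent of the past. Given $\theta$, the transcript is therefore within $o(1)$ in total variation of the transcript in the MDP that uses $\bar T$ in place of $T_{\theta,\xi}$.

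In that MDP, the law of the state at which the learner acts is at most $\frac43\mu$ in every round. This follows by induction: restarts and jumps to $\mu$ together contribute at most $\mu$, and the remaining part contributes at most $\frac14\cdot\frac43\mu$.

Flipping $\theta_b$ changes only the rewards on the cells $(z,y,b)$. All reward means lie in $[1/4,3/4]$, so one visit contributes divergence at most $(\chi(z)-\chi(y))^2/12$. By the chain rule and (G2), the transcript divergences for the $B$ flips sum to at most $nI/9\le B/9$. By Pinsker's and Jensen's inequalities, the average total variation over the flips is at most $1/\sqrt{18}$.

Apply the two-point testing bound to each coordinate, as in Assouad's lemma. Every estimator of $\theta$ errs, in expectation, on at least the fraction
$$\tfrac12\big(1-1/\sqrt{18}\big)-o(1)>0.38\tag{7}$$
of the coordinates.

**Step 2: the output is almost independent of the hidden label.** Let $q_c$ be the law of $\psi(s)$ for $s$ uniform in the cell $c$. Condition on $\theta$, the transcript, the learner's randomness, and the at most $n$ entries of $\sigma$ used in transitions. The encoder $\psi$ is now fixed, and the other entries of $\sigma$ remain independent and uniform.

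Fix a cell $c$, an output label $l$ and a hidden label $\xi_0$. The fraction of states in $c$ with these two labels is an average of $G$ independent variables in $[0,1]$. Its mean is within $n/G$ of $q_c(l)\Pr(\xi=\xi_0)$, and its variance is at most $1/G$.

Sum over the finitely many triples $(c,l,\xi_0)$. With probability $1-o(1)$, the law of $(c,\xi,\psi(s))$ under $\mu$ is within $o(1)$ of the law
$$c\sim\nu,\qquad l\sim q_c,\qquad\xi\text{ independent of }(c,l).\tag{8}$$

**Step 3: an accurate encoder reveals $\theta$.** Suppose that this approximation holds and that $\mathrm{err}_Q(\psi)\le\epsilon$. Extend $\bar f(c)=\mathbb E_{l\sim q_c}f(l)$ to all cells, so that $P_0(f\circ\psi)(s)=T_{\theta,\xi}\bar f(c)$. Put $\zeta=73\epsilon/\gamma$. By Lemma B.4, for large $G$, every $f$ admits an $h$ such that, under (8),
$$\mathbb E\,|T_{\theta,\xi}\bar f(c)-h(l)|\le\zeta.\tag{9}$$
The same holds for $\chi(\phi_\theta(c))$ in place of $T_{\theta,\xi}\bar f(c)$.

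Restrict these expectations to $c\in\mathcal Z$ and $\xi=0$. By (G1), the function $\chi$ and all $M\bar f$ are $8\zeta$-predictable, and $8\zeta\le\zeta_0$. Choose $f$ to maximize $f_+-f_-$. This choice depends only on $\psi$, and (G3) gives $f_+-f_-\ge\Gamma$. With $z$ uniform, define
$$x_b=\mathbb E_{z,\omega}\,\bar f\big(F(z,\omega,1),F(z,\omega,-1),b\big).$$
This number also depends only on $\psi$. By the definition of the kernels,
$$\mathbb E_z\big[T_{\theta,(b,\theta_b)}\bar f(z)-T_{\theta,0}\bar f(z)\big]=\frac p2\,(x_b-f_{\theta_b}).$$

Under (8), $\xi$ is independent of $(c,l)$ and equals $0$ with probability $1/2$. So (9) and the triangle inequality give
$$\mathbb E\,|T_{\theta,\xi}\bar f(c)-T_{\theta,0}\bar f(c)|\le3\zeta.$$
Keep only the terms with $c\in\mathcal Z$ and $\xi=(b,\theta_b)$. By (G1) and Jensen's inequality,
$$\frac1B\sum_b|x_b-f_{\theta_b}|\le\frac{96\zeta}{p}.$$

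Estimate $\theta_b$ according to whether $f_+$ or $f_-$ is nearer to $x_b$. A mistake implies $|x_b-f_{\theta_b}|\ge\Gamma/2$. The fraction of mistakes is thus at most $192\zeta/(p\Gamma)<0.02$.

If the learner succeeded with probability at least $2/3$ on every member, the expected fraction of mistakes would be at most $1/3+0.02+o(1)$. This contradicts (7). ∎

### B.5 The cycle gadget

**Lemma B.6.** *For $N\ge2$ and $p\in(0,1/2]$, there is a gadget on $N$ states with this value of $p$ and parameters $I=p^{N+1}$, $\zeta_0=p/(4N)$ and $\Gamma=1/N$.*

*Proof.* Let $\mathcal Z=[N]$ and $\chi(z)=p\,\mathbb I[z=N]$. With probability $p$, the update advances $z$ to $z+1$ cyclically. Otherwise it draws $j$ uniformly from $[N]$. If $j\ge3$, it moves to $j$. If $j\le2$, it moves to $1$ when $\beta=1$ and to $2$ when $\beta=-1$. Let $\nu$ be any stationary law of $\bar T$.

**(G1).** From every cell, the probability of moving to a given $z\in\mathcal Z$ is at least $(1-p)(1-p/4)/N\ge1/(4N)$.

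**(G2).** A split pair is created as $\{1,2\}$, with probability at most $p/4$ per step. It survives each later step with probability $p$, and it needs $N-2$ advances before it contains $N$. Split pairs containing $N$ therefore have mass at most $\frac p4\sum_{t\ge N-2}p^t\le p^{N-1}$. Their squared gap in $\chi$ is $p^2$, and all other pairs have gap zero.

**(G3).** Call $z\le N-1$ *separated* if $\mathrm{TV}(q_z,q_{z+1})\ge1/2$. If a $\zeta_0$-predictable function $u$ has $|u(z+1)-u(z)|\ge p$, then $z$ is separated. Otherwise $q_z$ and $q_{z+1}$ would share mass at least $1/2$, forcing prediction error at least $p/(2N)>\zeta_0$.

Taking $u=\chi$ shows that $N-1$ is separated. If $z+1$ is separated, some $f$ has $\bar f(z+2)-\bar f(z+1)\ge1$. Then $M\bar f(z+1)-M\bar f(z)\ge p$, so $z$ is separated too. By induction $1$ is separated, and some $f$ has
$$f_+-f_-=\frac{2(1-p)}N\big(\bar f(1)-\bar f(2)\big)\ge\frac1N.\qquad∎$$

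### B.6 The noisy register gadget, and the remaining proofs

When $N$ is large compared with $1/\epsilon$, single states of the cycle are too light to matter. We instead pass bits through $m$ layers of a noisy register. Hypercontractivity keeps errors from accumulating along the $m\ell$ steps of the induction.

**Lemma B.7.** *For integers $m,\ell\ge1$, there is a gadget on $m2^\ell$ states with $p=1/2$ and parameters $I=2^{-m\ell}$, $\zeta_0=2^{-16}/m$ and $\Gamma=1/m$.*

*Proof.* Let $\mathcal Z=[m]\times\{\pm1\}^\ell$ and $\chi(k,x)=x_\ell\,\mathbb I[k=m]$. The noise $\omega$ independently replaces each coordinate of $x$ by a fair sign with probability $1/2$. Call the result $\tilde x$. The update is
$$(k,x)\mapsto(k+1,\tilde x)\quad(k<m),\qquad(m,x)\mapsto\big(1,(\beta,\tilde x_1,\dots,\tilde x_{\ell-1})\big).$$
A bit thus travels through the $m\ell$ *positions* $(k,j)$, meaning layer $k$ and coordinate $j$, in the order
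$$(1,1),\dots,(m,1),(1,2),\dots,(m,\ell).$$

**(G1) and (G2).** A split pair is created with a single differing bit, at position $(1,1)$. This difference survives each step with probability at most $1/2$. The layer, together with the position of the difference and the index $b$ when they exist, is itself a Markov chain. Take a stationary law of this chain, and make the first bit string independent and uniform. This gives a stationary law $\nu$ of $\bar T$, under which the layer is uniform.

Given the layer, the probability of a split cell is at most $\frac18\sum_{t\ge0}2^{-t}=\frac14$. This proves (G1). The values of $\chi$ differ only when the difference is at position $(m,\ell)$. That event has mass at most $\frac18\,2^{-(m\ell-1)}$, and the squared gap is $4$. This proves (G2).

**(G3).** Put $\eta_0=2^{-13}$. Call $(k,j)$ *readable* if some $f:[L]\to\{\pm1\}$ satisfies $\Pr[f(l)\ne x_j]\le\eta_0$, for $x$ uniform and $l\sim q_{(k,x)}$.

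On each layer, a $\zeta_0$-predictable function is predicted with mean error at most $2^{-16}$. The sign of a predictor of $\chi$ therefore shows that $(m,\ell)$ is readable.

Suppose the successor $(k',j')$ of $(k,j)$ is readable through $f$. Put $e(x)=\bar f(k',x)-x_{j'}$. Since $|e|\le2$ and $\mathbb E|e|\le2\eta_0$, we have $\|e\|_2^2\le4\eta_0$. Let $\mathsf Tu(x)=\mathbb E\,u(\tilde x)$ be the noise operator with correlation $1/2$. Then
$$M\bar f(k,x)=x_j/2+\mathsf Te'(x),$$
where $e'=e$ if $k<m$, and $e'(x)=\mathbb E_\beta\,e(\beta,x_1,\dots,x_{\ell-1})$ if $k=m$. In both cases $\|e'\|_2\le\|e\|_2$.

Bonami's inequality states that a noise operator with correlation at most $1/\sqrt3$ is a contraction from $L^2$ to $L^4$ of the uniform cube (O'Donnell, 2014, Chapter 9). Hence
$$\Pr[|\mathsf Te'|\ge1/4]\le256(4\eta_0)^2=\eta_0/2.$$
A predictor $h$ of $M\bar f$ errs by at least $1/4$ on layer $k$ with probability at most $2^{-14}=\eta_0/2$. Outside these two events, $h(l)$ has sign $x_j$. So $(k,j)$ is readable, with the same $\eta_0$.

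By induction, $(1,1)$ is readable through some $f$. For this $f$,
$$f_+-f_-=\frac2m\,\mathbb E_x[x_1\bar f(1,x)]\ge\frac2m(1-2\eta_0)\ge\frac1m.\qquad∎$$

*Proof of Theorem 4.2.* Take $c_1=2^{-16}c_0$, so that $\epsilon\le c_0\gamma\,2^{-16}/m$. We use the bound $\binom{a+b}{a}\le(e(1+b/a))^a$.

If $N<2m$, use Lemma B.6 with $p=N/(9m)$. The condition on $\epsilon$ in Lemma B.5 holds. Since $1/p\ge e(1+m/N)$,
$$1/I=p^{-(N+1)}\ge\max\Big\{(m/N)^{N+1},\binom{N+m}N\Big\}.$$

If $N\ge2m$, use Lemma B.7 with $\ell=\lfloor\log_2(N/m)\rfloor$. The condition on $\epsilon$ again holds. Now $(m/N)^{N+1}\le1$, and
$$\binom{N+m}{m}\le\big(e(1+2^{\ell+1})\big)^m\le2^{4m\ell}=I^{-4}.$$

In both cases $n\le B/I$, and Lemma B.5 applies. ∎

*Proof of Corollary 4.2.1.* For the upper bounds, apply Theorem 4.1 with $\delta=1/3$ and accuracy $\epsilon(1-\gamma)^2/(2\kappa)$, and then apply Proposition 4.1.

For the lower bounds on $\mathrm{err}_Q$ and $\mathrm{err}_Z$, apply Theorem 4.2, noting that $m\ge c_1\gamma/(2\epsilon)$.

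For $\mathrm{err}_B$, observe that the proof of Lemma B.5 uses the accuracy of $\psi$ only through the conclusion of Lemma B.4. That conclusion also follows from $\mathrm{err}_B(\psi)\le\epsilon$. Indeed, comparing mean rewards gives $\|\chi\circ\phi_\theta\|_\psi\le8\epsilon$. Comparing the means of $f(\psi(s'))$ gives $\|P_0(f\circ\psi)\|_\psi=4\|P(f\circ\psi)\|_\psi\le8\epsilon$. So Theorem 4.2 holds for $\mathrm{err}_B$ as well.

These bounds give the first formula. For the second, Bernoulli's inequality, applied to each factor, gives
$$\binom{N+tx}{N}\le\binom{N+x}{N}^{t}\quad(t\ge1),$$
with the reverse inequality for $0<t\le1$. Constant multiples of $1/\epsilon$ therefore change the logarithm of the binomial by at most a constant factor. The remaining polynomial factors are absorbed because $\binom{N+1/\epsilon}{N}\ge\max\{N+1,1/\epsilon\}$. ∎
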